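\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\rational}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\textsf{On the Limit of Polya's Characterization in the Plane and the Existence of Random Binning Maps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random binning map represents a kernel as the probability that two points share a bin of a random partition. Chen, Cheng, and Liu (2016) showed that every kernel in Polya's characterization has such a map, and they pointed to the difficulty of finding bins for multidimensional kernels other than tensor products. Polya's kernels are averages of the overlap of an interval with its translate. In this paper, we replace the interval by a convex polygon and determine how many sides the correspondence can bear.

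With at most four sides, bins always exist. With five, their existence is undecidable, even if bins of arbitrary shape are allowed. Specifically, we construct two kernels $k_0$ and $k_1$, each a finite rational mixture over convex pentagons, such that $(1-t)k_0+tk_1$ has a random binning map exactly when $t\le h$, where $h$ is not computable. The thresholds that occur in this way are precisely the upper semicomputable numbers in $[0,1]$. We also construct a kernel whose bins exist but cannot be generated by any stationary sampling algorithm.
\end{abstract}

\section{Introduction}
A function $k:\real^d\to[0,1]$ is a \emph{binning kernel} if there is a random partition of $\real^d$ such that
\begin{equation}\label{eqn:bin}
\Pr(x\sim y)=k(x-y)\qquad\text{for all }x,y,
\end{equation}
where $x\sim y$ means that the two points lie in the same bin. The bins may have any shape, and the partition need not be stationary. The indicator vector of the bin containing $x$ is the random binning map of Rahimi and Recht~\cite{RR}. Chen, Cheng, and Liu~\cite{CCL} connect this map with Polya's characterization, which describes the kernels
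\begin{equation}\label{eqn:polya}
k(r)=\int_0^\infty\Big(1-\frac{|r|}{w}\Big)_+\,dF(w)
\end{equation}
by a convexity condition. Each of them is a binning kernel, because one may draw $w$ from $F$ and shift a grid of spacing $w$ at random. The resulting estimate of $k$ has variance $k-k^2$, whereas the complex random Fourier map has variance $1-k^2$.

This argument reaches higher dimensions through tensor products. It is remarked in~\cite[Section 4.3]{CCL} that other multidimensional integrands in~\eqref{eqn:polya} still give positive-definite functions, but that it is unclear how to find bins for them. The most direct choice of integrand uses the \emph{covariogram} $g_A(r)=|A\cap(A+r)|$ of a set $A$, where $|\cdot|$ denotes Lebesgue measure. For a random convex body $P$, let
\begin{equation}\label{eqn:k}
k(r)=E\left[\frac{g_P(r)}{|P|}\right].
\end{equation}
On the line, \eqref{eqn:k} is the same as~\eqref{eqn:polya}. Boxes with independent side lengths give the tensor products. One may hope that every kernel~\eqref{eqn:k} is a binning kernel, or at least that some criterion like Polya's tells which ones are.

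We show that in the plane, both hopes end at four sides. If $P$ is a triangle or a quadrilateral, bins exist for a classical reason (Section~\ref{sec:plane}). In Section~\ref{sec:example}, we construct kernels $k_0$ and $k_1$, each from finitely many convex pentagons with rational vertices and probabilities, for which
\begin{equation}\label{eqn:main}
k_t=(1-t)k_0+tk_1\text{ is a binning kernel}\iff t\le h,\qquad 0\le t\le1.
\end{equation}
Here $h$ may be any number in $[0,1]$ that is the limit of a computable nonincreasing sequence of rationals, and no other threshold is possible. Some of these numbers are not computable. Hence, no algorithm recognizes the binning kernels even in one fixed family with a single tuning parameter. The proof of~\eqref{eqn:main} occupies Sections~\ref{sec:unique} and~\ref{sec:maps}.

Binning kernels have been studied under several names. In hashing, Charikar~\cite{Charikar} gives necessary conditions for~\eqref{eqn:bin}, and Chierichetti et al.~\cite{CKM} show that the problem for a finite similarity matrix is NP-hard. Explicit families come from the Mondrian process~\cite{Balog}, from its generalizations, whose kernels are characterized by O'Reilly and Tran~\cite{OT}, and from mosaic random fields~\cite{SSP}. Emery~\cite{Emery} examines the existence question for the circular, spherical, and triangular kernels. To our knowledge, these works leave open whether a general criterion exists.

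Undecidability is known for related problems, including tiling by prescribed convex tiles~\cite{Convex} and optimization over the marginals of stationary lattice fields~\cite{WN}; see also~\cite{CGHU}. Our description of the thresholds is modeled on the theorem of Hochman and Meyerovitch~\cite{HM} on entropies. Two difficulties separate~\eqref{eqn:main} from these results. First, a kernel does not prescribe the tiles. It is an average, and the same average might come from bins that are neither convex nor connected. A planar convex body is determined by its covariogram among convex bodies~\cite{AB}, but we need a whole mixture to be determined among all mixtures of measurable sets. This uniqueness is the main technical result (Theorem~\ref{thm:unique}). Second, the kernel then fixes the frequency of every tile, although the frequencies in a tiling that performs a computation are not known in advance. We hide all but one of them by randomly permuting three colors, an idea borrowed from zero-knowledge proofs~\cite{GMW}.

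The contributions are collected in Section~\ref{sec:conclude}. Appendix~\ref{app:known} states the published results that we use.

\section{Polya's Construction in the Plane}\label{sec:plane}
We begin with the cases in which the one-dimensional argument survives. Recall that $g_A$ is continuous and does not change when $A$ is translated or replaced by $-A$.

\begin{theorem}\label{thm:four}
If $P$ is almost surely a triangle or a convex quadrilateral, then~\eqref{eqn:k} is a binning kernel.
\end{theorem}

\begin{proof}
Condition on $P$. The union of $P$ and its point reflection in the midpoint of a side is a parallelogram or a centrally symmetric hexagon. As is well known, it tiles the plane by lattice translations. Shift this tiling by a vector uniform on a fundamental domain, whose area is $2|P|$. Take the interiors of the copies of $\pm P$ as bins and the remaining points as singletons. Then $\Pr(x\sim y)=(g_P+g_{-P})(x-y)/(2|P|)=g_P(x-y)/|P|$.
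\end{proof}

We call~\eqref{eqn:k} a \emph{polygonal kernel} if $P$ ranges over finitely many convex polygons, and a \emph{pentagonal kernel} if these are pentagons. It is \emph{rational} if the vertices and the probabilities are. Polygonal kernels are Lipschitz and compactly supported.

\subsection{Thresholds}
A number $h$ is \emph{upper semicomputable} if the set of rationals larger than $h$ is recursively enumerable. The following result limits what can happen in~\eqref{eqn:main}.

\begin{theorem}\label{thm:semi}
Let $k_0$ and $k_1$ be rational polygonal kernels, and let $k_0$ be a binning kernel. The values $t\in[0,1]$ for which $k_t$ is a binning kernel form an interval $[0,h]$, where $h$ is upper semicomputable.
\end{theorem}

\begin{proof}
On a finite point set, the $0$--$1$ matrices of all partitions span a rational polytope. A continuous $k$ is a binning kernel if and only if its kernel matrix lies in this polytope for every finite set of rational points. Indeed, the condition passes to real points by continuity, and a random partition of the plane then exists by compactness of the space of equivalence relations. The condition is closed and convex in $k$, which gives the interval. For rational $t$, the matrix entries are computable rationals. A search through all finite rational point sets therefore finds a violation exactly when $t>h$.
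\end{proof}

\subsection{Distribution of the Bins}
Any realization of~\eqref{eqn:bin} leads to a representation of $k$ by covariograms of measurable sets.

\begin{theorem}\label{thm:stationary}
A Lipschitz, compactly supported binning kernel $k$ on $\real^2$ is realized by a stationary random partition in which countably many measurable bins cover almost all of the plane. The bin $Z(x)$ of a point $x$ has positive finite area almost surely, and
\begin{equation}\label{eqn:nu}
k=\int g_A\,d\nu(A),
\end{equation}
where $\nu$ is the law of $Z(0)$ weighted by $1/|Z(0)|$.
\end{theorem}

\begin{proof}
The laws of partitions of $\rational^2$ that satisfy~\eqref{eqn:bin} form a nonempty compact convex set. By the Markov--Kakutani theorem, one of them is invariant under rational translations. For $x\in\real^2$, put $x^{(j)}=2^{-j}\lfloor 2^jx\rfloor$. Since $\Pr(x^{(j)}\not\sim x^{(j+1)})=O(2^{-j})$, the points $x^{(j)}$ almost surely end up in one class. Assign $x$ to that class, or make it a singleton if there is none. This extension is jointly measurable. By continuity in probability, it satisfies~\eqref{eqn:bin} and is stationary.

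Almost every point lies in one of countably many classes, and hence in a class of positive area. By stationarity, $|Z(x)|>0$ almost surely for each $x$. Also $E|Z(x)|=\int k<\infty$. Finally, the function
\[
f(x,y)=E\big[\one\{x\sim y,\ x\sim x+r\}/|Z(x)|\big]
\]
depends only on $x-y$. The identity $\int f(0,y)\,dy=\int f(x,0)\,dx$ is~\eqref{eqn:nu} at the point $r$.
\end{proof}

We call any $\sigma$-finite measure $\nu$ on sets of positive finite area that satisfies~\eqref{eqn:nu} a \emph{representation} of $k$. In this context, sets are taken modulo null sets. Because $g_A$ is positive at the difference of any two density points of $A$, we may assume that
\begin{equation}\label{eqn:support}
A-A\subset\supp k\qquad\text{for $\nu$-almost every }A.
\end{equation}

\subsection{Sides of the Bins}
The sides of a polygon can be read from the singular part of the second derivative of its covariogram (see, e.g.,~\cite{BBD}). We extend this idea to mixtures of sets about which no regularity is assumed. The \emph{oriented boundary} of $A$ is the distributional gradient of $\one_A$, turned by a right angle so that it runs counterclockwise around a convex set.

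\begin{theorem}\label{thm:sides}
Let $k=\sum_jw_jg_{P_j}$ be a finite sum with $w_j\ge0$ and convex polygons $P_j$. Suppose that any two parallel sides, of the same or of different polygons, have equal length. Let $\mathcal E$ be the set of side vectors up to sign, let $n_e(P_j)$ count the sides $\pm e$ of $P_j$, and put $\lambda_e=\sum_jw_jn_e(P_j)$.

If $\nu$ is a representation of $k$, then the oriented boundary of $\nu$-almost every $A$ is a finite sum of closed polygonal chains with side vectors in $\pm\mathcal E$. Moreover, the number $n_e(A)$ of sides $\pm e$ in these chains satisfies $\int n_e\,d\nu=\lambda_e$.
\end{theorem}

\begin{proof}
By the perimeter formula (A1) and monotone convergence,
\begin{equation}\label{eqn:per}
\int\Per(A)\,d\nu=\sum_jw_j\Per(P_j)=\sum_{e\in\mathcal E}\lambda_e|e|.
\end{equation}
In particular, almost every $A$ has finite perimeter.

Fix $e$ and use orthonormal coordinates $(u,s)$, with $u$ along $e$. The derivative $m=\partial_s\one_A$ is a finite signed measure. By (A1), its restriction to a line $\ell$ parallel to $e$ has a density $\phi_\ell$ with values in $\{0,\pm1\}$. Write a check for reflection in the origin, so that $-\partial_s^2g_A=m*\check m$. For continuous, compactly supported $\psi$,
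\[
\int\psi(u)\,\frac{2g_A(u,0)-g_A(u,\tau)-g_A(u,-\tau)}{\tau}\,du
=\int\psi(u)\Big(1-\frac{|s|}{\tau}\Big)_+d(m*\check m)(u,s).
\]
As $\tau\downarrow0$, only pairs of points on a common line contribute, and the right side tends to $\int\psi\sum_\ell\phi_\ell*\check\phi_\ell$. The left side is bounded by $\|\psi\|_1\Per(A)$. Dominated convergence, applied to both representations of $k$, gives
\begin{equation}\label{eqn:line}
\int\sum_\ell(\phi_\ell*\check\phi_\ell)(u)\,d\nu=\lambda_e(|e|-|u|)_+.
\end{equation}
This holds for every $u$, because the bound $\sum_\ell\|\phi_\ell\|_2^2\le\Per(A)$ makes the left side continuous. We draw three consequences.

First, $u=0$ gives $\int\sum_\ell\|\phi_\ell\|_1\,d\nu=\lambda_e|e|$. Summing over $e$ and comparing with~\eqref{eqn:per}, we see that the lines with $\phi_\ell\ne0$ carry the entire boundary of almost every $A$.

Second, $\int\sum_\ell\|\phi_\ell(\cdot+u)-\phi_\ell\|_2^2\,d\nu=2\lambda_e|u|$ for small $u$. For integer-valued functions, the squared $L^2$ norm dominates the $L^1$ norm. By Fatou's lemma, the total variations of the $\phi_\ell$ have a finite sum for almost every $A$. Thus finitely many $\phi_\ell$ are nonzero, and they are step functions.

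Third, let $I=\one_{[0,|e|]}$. The supports of the $\phi_\ell$ have bounded length by~\eqref{eqn:support}, so we may take Fourier transforms in~\eqref{eqn:line}:
\[
\int\sum_\ell|\hat\phi_\ell(\omega)|^2\,d\nu=\lambda_e|\hat I(\omega)|^2.
\]
Hence each $\hat\phi_\ell$ vanishes at the nonzero multiples of $2\pi/|e|$, and the periodization of $\phi_\ell$ with period $|e|$ is constant. The jumps of $\phi_\ell$ in each residue class modulo $|e|$ therefore sum to zero. Consequently, $\phi_\ell=I*a_\ell$ for a finitely supported, integer-valued measure $a_\ell$. This writes the boundary on $\ell$ as a sum of segments $\pm e$. Put $n_e(A)=\sum_{\ell,u}|a_\ell(u)|$.

We now have $\int\sum_\ell|\hat a_\ell(\omega)|^2\,d\nu=\lambda_e$ for almost every $\omega$. Averaging over long intervals of $\omega$ and using Fatou's lemma gives $\int\sum_{\ell,u}a_\ell(u)^2\,d\nu\le\lambda_e$. Therefore,
\[
\lambda_e=\frac1{|e|}\int\sum_\ell\|\phi_\ell\|_1\,d\nu\le\int n_e\,d\nu\le\int\sum_{\ell,u}a_\ell(u)^2\,d\nu\le\lambda_e.
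\]
Finally, the oriented boundary has zero divergence. As many segments enter each point as leave it, so the segments split into closed chains.
\end{proof}

\section{Example Kernels}\label{sec:example}
A \emph{subshift of finite type} is a set $X\subset\mathcal A^{\integer^2}$, with $\mathcal A$ finite, defined by forbidding finitely many finite patterns. In this section, we fix such an $X$ and a marking $\theta:\mathcal A\to\{0,1\}$. We construct kernels $k_t$ in which $t$ stands for the density of marked sites.

\subsection{Maps Constructed from Subshifts}
A \emph{block} is a closed square $(\frac12,\frac14)+4z+[0,4]^2$ with $z\in\integer^2$. A \emph{country} is a connected union of finitely many blocks. A \emph{periodic map} is a collection of countries invariant under $\Gamma=N\integer^2$, where $N\ge8$ is a multiple of $4$, such that no block belongs to two countries and no point to three. Some blocks may be unused.

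Two countries \emph{touch} if they share a point. We distinguish one touching pair and call its translate by $Nz$ the \emph{probe} $z$. A coloring of the countries by $\{1,2,3\}$ is \emph{proper} if touching countries have different colors unless they form a probe. The next result is a periodic form of the standard reduction to planar coloring~\cite{GJS}; compare~\cite{Burr}.

\begin{theorem}\label{thm:map}
There are a periodic map and a local rule sending its proper colorings onto $X$, such that the two countries of probe $z$ have equal colors exactly when the image $\xi$ satisfies $\theta(\xi_z)=1$.
\end{theorem}

\begin{proof}
Introduce Boolean variables for the statements $\xi_z=a$ and $\theta(\xi_z)=1$. Their consistency and the condition $\xi\in X$ are expressed by a periodic family of clauses of bounded range. Apply the usual reduction from satisfiability to $3$-coloring, with a separate triangle (true, false, neutral) at each site. Two vertices can be forced to have equal colors by joining both to the two ends of a new edge. Use this device to make the triangles at neighboring sites agree. The result is a periodic graph whose $3$-colorings project onto $X$.

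At each site $z$, force two new vertices to copy the colors of ``true'' and of ``$\theta(\xi_z)=1$.'' Join them by a probe edge, which imposes no constraint. Draw the graph periodically with polygonal arcs in general position, keeping the probe edges short and uncrossed. Remove the crossings with the gadget (A2).

Now thicken each vertex, together with the nearer half of each incident edge, into a region. Two regions meet exactly when their vertices are adjacent, and no three meet. The regions may be taken rectilinear with rational corners. After scaling and translation, they are unions of blocks.
\end{proof}

\subsection{Pentagons Constructed from Maps}
For each integer $j$, cut the strip $2j-1\le x_1\le2j+1$ into unit squares by the line $x_1=2j$ and the lines $x_2\in\integer+j/2$. Neighboring strips are offset by $1/2$. Each square therefore has, besides its four \emph{corners}, a fifth vertex at the \emph{midpoint} of its side with odd abscissa.

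These squares are the faces of a $\Gamma$-periodic plane graph $G$. Horizontal edges have length $1$. Vertical edges have length $1$ at even abscissas and $1/2$ at odd ones. The graph has no cycle shorter than five, even modulo $\Gamma$. The \emph{chords} of a face are its five edges and the two diagonals of the square.

No vertex lies on a block boundary, and block boundaries cut a face along at most one vertical and one horizontal line. This gives the following facts.
\begin{enumerate}
\item[(F1)] The vertices of a face lie in one, two, or four blocks, which have a common point. Hence a face meets at most two countries. Two adjacent faces do not both meet four blocks. Any two blocks with a common point contain vertices of a common face.
\item[(F2)] The vertices of a face that lie in one block are consecutive. Any two blocks meeting the face are joined by a chord, and by a diagonal if the face meets only two blocks.
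\end{enumerate}
For (F2), note that the midpoint shares its block with a neighboring corner.

A \emph{label} is a pair consisting of a vertex of $G$ modulo $\Gamma$, called its position, and a color. The color is in $\{1,2,3\}$ if the vertex lies in a country and is $0$ otherwise. A labeling of a face or of a chord is \emph{admissible} if vertices in the same country have equal colors, and vertices in two different countries that do not form a probe have different colors. By (F2), a labeling of a face is admissible as soon as it is admissible on all seven chords.

Assign to the labels $\alpha$ integers $\eps_\alpha=\pm100^{j_\alpha}$, with distinct positive exponents. Take the minus sign exactly when the position is the midpoint of a face lying to its right. These numbers satisfy no nontrivial integer relation with coefficients of size at most $50$. We refer to this property as \emph{independence}.

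Let $\delta>0$ be a small rational number, and move a vertex with label $\alpha$ by $\delta\eps_\alpha(1,1)$. Every labeled face becomes a strictly convex pentagon, because its midpoint moves outward and the two neighboring corners move inward. All angles exceed $80^\circ$. Let $\mathcal P$ be the finite list of pentagons obtained from the admissible labelings of the $N^2$ faces modulo $\Gamma$. A side running from label $\alpha$ to label $\beta$ has vector
\begin{equation}\label{eqn:side}
e_{\alpha\beta}=v_{\alpha\beta}+\delta(\eps_\beta-\eps_\alpha)(1,1)=-e_{\beta\alpha},
\end{equation}
where $v_{\alpha\beta}$ is the vector of the edge of $G$. We call $v_{\alpha\beta}$ the \emph{nominal} vector and $\eps_\beta-\eps_\alpha$ the \emph{increment}.

For small $\delta$, two sides directed to the right, or two sides directed upward, are parallel exactly when they have the same ratio of increment to nominal length. A side of the first kind is not parallel to one of the second. By independence,
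\begin{equation}\label{eqn:direction}
\text{the direction of $e_{\alpha\beta}$ determines the ordered pair $(\alpha,\beta)$.}
\end{equation}
In particular, $\mathcal P$ satisfies the hypothesis of Theorem~\ref{thm:sides}, and no two of the shapes $\pm P$, $P\in\mathcal P$, are translates of each other.

A proper coloring $\chi$ labels all vertices of $G$. Moving them gives a tiling $T(\chi)$ by translates of members of $\mathcal P$.

\subsection{Kernels Constructed from Pentagons}
Give each face a random admissible labeling as follows. If it meets at most one country, or two countries that do not form a probe, choose the labeling uniformly. If it meets both countries of a probe, choose a uniform pair of equal colors with probability $t$ and a uniform pair of different colors otherwise. Let $w_t(P)$ be $N^{-2}$ times the probability of the labeling that defines $P$, and put
\begin{equation}\label{eqn:kt}
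k_t=\sum_{P\in\mathcal P}w_t(P)\,g_P=(1-t)k_0+tk_1.
\end{equation}

\begin{theorem}\label{thm:exist}
Each $k_t$ is a pentagonal kernel, and it is rational when $t$ is. If for some $\xi\in X$ the average of $\theta(\xi_z)$ over $z\in[-n,n]^2$ tends to $t$, then $k_t$ is realized by a stationary random tiling with convex pentagons.
\end{theorem}

\begin{proof}
For the first claim, we need $\sum_Pw_t(P)|P|=1$. All vertices move in parallel directions, so the area of a face is an affine function of the displacements. The label of a vertex has the same law in every face containing it. Hence the expected areas are the areas in one periodic tiling, in which each vertex is moved by its mean displacement. They sum to $N^2$ over a period.

For the second claim, take a proper coloring with image $\xi$. Average its translates by $Nz$ over $z\in[-n,n]^2$ and pass to a weak limit. This gives a $\Gamma$-invariant random proper coloring in which each probe has equal colors with probability $t$. Apply one uniformly random permutation to the three colors, and call the result $\chi$. Every face now has exactly the law prescribed above. Shift $T(\chi)$ by a vector uniform on $[0,N)^2$. Two points $x,y$ then share a tile with probability $\sum_Pw_t(P)g_P(x-y)$.
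\end{proof}

\section{Uniqueness of the Mixture}\label{sec:unique}
Let $\nu$ be any representation of $k_t$. We show that it agrees with~\eqref{eqn:kt} when $\delta$ is small. The argument is of Peierls type: a set far from a square wastes a fixed proportion of its perimeter, while rearranging the weights of the nearly square sets recovers only a proportion $O(\delta)$.

Throughout this section, constants depend on the periodic map and the numbers $\eps_\alpha$, but not on $\delta$, $t$, or $\nu$. By~\eqref{eqn:support}, almost every $A$ lies in an axis-parallel square of side $1+O(\delta)$. By Theorem~\ref{thm:sides}, its boundary consists of closed chains of sides~\eqref{eqn:side}. We consider only such sets.

\subsection{Candidates}
A \emph{candidate} is a closed chain of sides~\eqref{eqn:side} whose nominal vectors run once counterclockwise around a unit square. We identify a candidate with the polygon it bounds, up to translation and point reflection. The candidates form a finite set $\mathcal C\supset\mathcal P$, whose description by labels does not depend on $\delta$.

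Let $L(A)\ge1/2$ be the total nominal length of the boundary of $A$, and define
\[
\Phi(A)=L(A)/4-|A|.
\]
Clearly, $\Phi=O(\delta)$ on candidates.

\begin{theorem}\label{thm:gap}
If $\delta$ is small and $A$ is not a candidate, then $\Phi(A)\ge L(A)/40$.
\end{theorem}

\begin{proof}
If $L(A)\ge9/2$, then $L(A)/4-1\ge L(A)/36$, and the claim follows from $|A|\le1+O(\delta)$.

Otherwise $L(A)\le4$, and there are at most eight sides. The nominal vectors of each closed chain sum to an element of $(\frac12\integer)^2$ of size $O(\delta)$, hence to zero. By Green's formula, $|A|=a+O(\delta)$, where $a$ is the total signed area of the nominal chains.

A nominal chain of length at most $4$ and nonzero area has exactly two horizontal steps. Its area is, up to sign, their difference in height. That difference is either $1/2$, which needs length at least $3$, or $1$, which needs length $4$ and makes the chain a unit square. In particular, at most one chain has nonzero area. Since $A$ is not a candidate, either $a\le0$, or $a=1/2$ and $L(A)\ge3$. In both cases, $\Phi(A)\ge1/8-O(\delta)\ge1/10\ge L(A)/40$.
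\end{proof}

\subsection{Statistics}
We next build statistics that distinguish the candidates and whose integrals are determined by the kernel. They use values of $g_A$ near the boundary of the support of $k_t$, where the overlap is small for every $A$.

Directed to the right, the two diagonals of a candidate $Q$ have vectors $(1,\pm1)+\delta D_\pm(1,1)$, with integers $D_\pm=D_\pm(Q)$. After magnification by $1/\delta$, its corners tend to quadrants. Hence, for fixed $\zeta\in\real^2$ and $\delta\to0$,
\begin{align*}
\delta^{-2}g_Q\big((1,1)+\delta\zeta\big)&\to(D_+-\zeta_1)_+(D_+-\zeta_2)_+,\\
\delta^{-2}g_Q\big((1,-1)+\delta\zeta\big)&\to(D_--\zeta_1)_+(\zeta_2-D_-)_+.
\end{align*}
Put $c_0=-2$ and $c_{\pm1}=1$. For each integer $D$ that occurs as $D_+$ or $D_-$ of a candidate, define
\[
S^\pm_D(A)=\delta^{-2}\sum_{i,j=-1}^1c_ic_j\,g_A\big((1,\pm1)+\delta(D+i,D+j)\big).
\]
Then $S_D^\pm(Q)\to\one\{D_\pm(Q)=D\}$.

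The horizontal width of $Q$ at height $y\in(0,1)$ is $1+\delta\rho_Q(y)+O(\delta^2)$, where $\rho_Q$ is piecewise linear. Fix $M>\max_{Q,y}|\rho_Q(y)|$ and define
\[
W(A)=\delta^{-1}g_A(1-M\delta,0).
\]
The overlap of $Q$ with this translate is a thin strip, so $W(Q)\to M+\int_0^1\rho_Q$.

Collect all $n_e$, all $S_D^\pm$, and $W$ into a vector $\Psi_\delta(A)$. For a candidate $Q$, let $\Psi_0(Q)$ be its limit. Because $A$ lies in a square of side $1+O(\delta)$, the statistics $S_D^\pm(A)$ and $W(A)$ are bounded by a constant. Since also $n_e(A)\le2L(A)$, we have
\begin{equation}\label{eqn:bounded}
\|\Psi_\delta(A)\|=O(L(A)).
\end{equation}

\begin{theorem}\label{thm:limit}
Extend $w_t$ by zero to $\mathcal C$. If $q:\mathcal C\to[0,\infty)$ satisfies $\sum_Q(q(Q)-w_t(Q))\Psi_0(Q)=0$, then $q=w_t$.
\end{theorem}

\begin{proof}
Let $q(Q)>0$. The statistics $S_D^\pm$ show that each of $D_+$ and $D_-$ is the increment along a diagonal of the same nominal vector in some member of $\mathcal P$. Write the increments of the bottom and top sides of $Q$, directed to the right, as
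\[
b=\eps_\beta-\eps_\alpha,\qquad b'=\eps_\gamma-\eps_\eta.
\]
Thus each of $b,b',D_+,D_-$ has the form $\eps_{\rm head}-\eps_{\rm tail}$, where the abscissa of the head exceeds that of the tail by one, modulo $N$.

The total upward increment is $D_+-b=b'-D_-$ on the right of $Q$ and $D_+-b'$ on the left. Vertical edges join labels of equal abscissa. Using independence and summing coefficients over each abscissa, we find that the four tails have one abscissa and the four heads have the next. The identity $D_++D_-=b+b'$ then shows that the diagonals have heads $\beta,\gamma$ and tails $\alpha,\eta$, in some order.

A diagonal is not horizontal, so $D_+$ equals $\eps_\gamma-\eps_\alpha$ or $\eps_\beta-\eps_\eta$. A point reflection of $Q$ exchanges $b$ and $b'$ and preserves $D_\pm$. We may therefore assume that
\[
D_+=\eps_\gamma-\eps_\alpha,\qquad D_-=\eps_\beta-\eps_\eta.
\]
The positions of $\alpha,\beta,\gamma,\eta$ are then the corners of a face, in counterclockwise order from the bottom left.

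Suppose that this face has its midpoint on the right; the other case is symmetric. The left increment $\eps_\eta-\eps_\alpha$ involves labels of even abscissa, so the left of $Q$ is the single side $e_{\alpha\eta}$. The right increment $\eps_\gamma-\eps_\beta$ involves labels of odd abscissa, so the right of $Q$ consists of two short sides. By independence, they are $e_{\beta\mu}$ and $e_{\mu\gamma}$, where $\mu$ is a label of the midpoint. All seven chords are admissible, and so the five labels define some $P\in\mathcal P$.

Consequently, $Q$ is either $P$ or the dented pentagon $P'$ obtained by exchanging the two short sides. The vectors $\Psi_0(P)$ and $\Psi_0(P')$ agree except in the coordinate $W$, which is strictly smaller for $P'$.

We claim that $q(P)+q(P')=w_t(P)$ for every $P\in\mathcal P$. If the face of $P$ meets at most two blocks, then by (F2) the labels on one diagonal determine $P$, and the claim follows from $S_D^\pm$. If it meets four blocks, some chord has an endpoint in each of its at most two countries, so that the labels on this chord determine the labeling of the face. When the chord is a diagonal, we conclude as before. When it is a side $e$, we use $n_e$ and subtract the contribution of the other face along that edge, which is already known by (F1).

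The claim and the coordinate $W$ now force $q(P')=0$ for all $P$.
\end{proof}

\subsection{Arbitrary Sets}
Combining the last two results removes the restriction to candidates.

\begin{theorem}\label{thm:unique}
For all sufficiently small $\delta$ and all $t\in[0,1]$, every representation $\nu$ of $k_t$ is concentrated on translates of the pentagons $\pm P$, $P\in\mathcal P$. The translates of $P$ and $-P$ together have mass $w_t(P)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sides}, $\int L\,d\nu<\infty$. Let $q(Q)$ be the mass of the candidate $Q$, and let
\[
B=\int_{A\notin\mathcal C}L(A)\,d\nu.
\]
The vector $q-w_t$ belongs to the closed cone of vectors $p$ that are nonnegative wherever $w_t$ vanishes. No nonzero $p$ in this cone satisfies $\sum_Qp(Q)\Psi_0(Q)=0$, since adding a small multiple of it to $w_t$ would contradict Theorem~\ref{thm:limit}. By compactness, there is $c>0$ such that
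\[
c\,\|q-w_t\|\le\Big\|\sum_Q(q(Q)-w_t(Q))\Psi_0(Q)\Big\|.
\]
Only three cones occur, for $t=0$, $0<t<1$, and $t=1$. Thus $c$ can be chosen independently of $t$. For small $\delta$, the same inequality holds with $\Psi_\delta$ and $c/2$.

By Theorem~\ref{thm:sides} and~\eqref{eqn:nu}, the integrals of $\Psi_\delta$ and $\Phi$ are the same under $\nu$ as under $w_t$. For $\Psi_\delta$, this fact and~\eqref{eqn:bounded} give $\|q-w_t\|=O(B)$. For $\Phi$, it gives, together with Theorem~\ref{thm:gap},
\[
\frac{B}{40}\le\int_{A\notin\mathcal C}\Phi\,d\nu=\sum_Q(w_t(Q)-q(Q))\Phi(Q)=O(\delta B).
\]
Hence $B=0$ for small $\delta$, and then $q=w_t$.
\end{proof}

\section{Random Binning Maps}\label{sec:maps}
From now on, $\delta$ is a rational number small enough for Theorem~\ref{thm:unique}. By that theorem, stationarity, and Fubini's theorem, the bins of positive area in Theorem~\ref{thm:stationary} are almost surely translates of the pentagons $\pm P$, up to null sets. These pentagons have disjoint interiors and cover almost every point, so they tile the plane. It remains to describe such tilings.

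\subsection{Tilings}
A kernel cannot distinguish $P$ from $-P$, and the proof of Theorem~\ref{thm:four} relies on using both. For our pentagons, the two orientations cannot be mixed.

\begin{theorem}\label{thm:tiling}
Up to translation and point reflection, every tiling by translates of the pentagons $\pm P$, $P\in\mathcal P$, equals $T(\chi)$ for a proper coloring $\chi$.
\end{theorem}

\begin{proof}
Consider a point that is a vertex of some tile. By~\eqref{eqn:direction}, each side leaving this point determines an ordered pair of distinct labels, which depends only on its direction. The two sides at an angle of a tile $+P$ have pairs $(\alpha,\beta)$ and $(\alpha,\beta')$, where $\beta$ and $\beta'$ have different positions. For a tile $-P$, the pairs are $(\beta,\alpha)$ and $(\beta',\alpha)$. Thus, crossing a positive angle changes only the second entry, and crossing a negative angle changes only the first.

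Suppose that the point lies in the interior of a side of another tile. All angles are between $80^\circ$ and $180^\circ$, so exactly two of them fill the remaining straight angle. They lead from some pair $(\alpha,\beta)$ to $(\beta,\alpha)$. The intermediate pair is then $(\alpha,\alpha)$ or $(\beta,\beta)$, which is impossible. Hence the tiling is edge-to-edge, with three or four angles at each vertex.

Around a vertex, neither entry can change exactly once. If both signs occur, there are therefore two angles of each sign. If the positive ones are consecutive, the same pair appears before and after them. Two different sides would then leave in the same direction. If the signs alternate, the pairs are
\[
(\alpha,\beta),\quad(\alpha,\beta'),\quad(\alpha',\beta'),\quad(\alpha',\beta),
\]
and their positions form a cycle of length four in $G/\Gamma$. Both cases are impossible. By connectedness, all tiles have the same sign, which we may take to be positive.

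Each vertex now has a single label $\alpha$. Move it back by $\delta\eps_\alpha(1,1)$, so that every side acquires its nominal vector. After one global translation, each vertex lands on a vertex of $G$ with the position named by its label, and each tile lands on a face. Two tiles cannot land on the same face, because they would overlap. Adjacent tiles land on adjacent faces, so all faces are reached. We obtain a labeling of $G$ that is admissible on every face. By (F1) and the connectedness of the countries, it comes from a proper coloring.
\end{proof}

\subsection{Existence}
We arrive at the main result, which is the converse of Theorem~\ref{thm:semi}.

\begin{theorem}\label{thm:main}
For every upper semicomputable $h\in[0,1]$, there are rational pentagonal kernels $k_0$ and $k_1$ with the following properties.
\begin{enumerate}
\item If $0\le t\le h$, then $k_t$ is realized by a stationary random tiling with convex pentagons.
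\item If $h<t\le1$, then $k_t$ is not realized by any random partition.
\end{enumerate}
Both kernels can be chosen arbitrarily close, in the supremum norm, to $(1-|r_1|)_+(1-|r_2|)_+$.
\end{theorem}

\begin{proof}
Let $Y\subset\{0,1\}^{\integer}$ consist of the sequences in which, for every $n$, every word of length $n$ has at most $hn+1$ ones. A word with $j$ ones is forbidden when $(j-1)/n>h$, so the forbidden words are recursively enumerable. Let $X$ and $\theta$ be given by (A3), and define $k_t$ by~\eqref{eqn:kt}. The weights $w_t$ sum to one and the pentagons tend to unit squares as $\delta\to0$. This proves the last assertion.

If $t\le h$, the sequence $y_i=\lfloor(i+1)t\rfloor-\lfloor it\rfloor$ belongs to $Y$ and has density $t$. Theorem~\ref{thm:exist} gives the first property.

Conversely, suppose that $k_t$ is a binning kernel, and take the stationary partition of Theorem~\ref{thm:stationary}. Fix a face that meets both countries of a probe. Call a tile \emph{marked} if it is a translate of $\pm P$, where $P$ comes from a labeling of this face with equal colors on the two countries. By Theorem~\ref{thm:unique},
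\begin{equation}\label{eqn:marked}
E\big[\one\{Z(x)\text{ is marked}\}/|Z(x)|\big]=t/N^2\qquad\text{for every }x.
\end{equation}
By Theorems~\ref{thm:tiling} and~\ref{thm:map}, the tiling almost surely encodes an element of $X$. In any $n\times n$ array of probes, at most $n(hn+1)$ therefore have equal colors. Hence at most $hR^2/N^2+O(R)$ marked tiles meet a square of side $R$. Integrating~\eqref{eqn:marked} over this square and letting $R\to\infty$ yields $t\le h$.
\end{proof}

\begin{corollary}\label{cor:undecidable}
There are fixed rational pentagonal kernels $k_0$ and $k_1$ such that the set of rationals $t\in[0,1]$ for which $k_t$ is a binning kernel is not recursively enumerable. In particular, it is undecidable whether a rational pentagonal kernel is a binning kernel.
\end{corollary}

\begin{proof}
Take $h=1-\sum_{j\in H}4^{-j}$, where $H\subset\{1,2,\ldots\}$ is the halting set. This number is upper semicomputable. If the rationals in $[0,h]$ were also enumerable, we could compute $h$ to any accuracy and so decide $H$.
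\end{proof}

\subsection{Sampling}
To use a binning map, one must also be able to generate it. A \emph{stationary sampler} for $k$ is an algorithm that has access to one infinite sequence of fair coin flips and, given two rational points, reports whether they share a bin. We require that almost surely it halts on all inputs and defines a partition of $\rational^2$. The law of this partition must satisfy~\eqref{eqn:bin} and be invariant under rational translations. The running time is unrestricted.

\begin{theorem}\label{thm:sampler}
There is a rational pentagonal kernel that is realized by a stationary random tiling with convex pentagons but has no stationary sampler.
\end{theorem}

\begin{proof}
Take $X$ from (A4) and $\theta\equiv0$. By Theorem~\ref{thm:exist}, $k_0$ is realized as stated.

Suppose that $k_0$ has a stationary sampler. Extend its partition as in the proof of Theorem~\ref{thm:stationary}; no averaging is needed. Almost surely, every rational point keeps its class, and the extension agrees up to null sets with a tiling as in Theorem~\ref{thm:tiling}. Almost every point lies in the interior of the tile of its class. By stationarity, this holds almost surely for all rational points. The sampler thus answers membership queries for the tiles.

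There are finitely many convex shapes, no two of them translates. Querying a sufficiently fine rational grid near a point therefore identifies the shape of its tile and locates it approximately. This gives the sign and the labels of the tile, as well as a rational point in each adjacent tile. Proceeding from tile to tile, we compute a proper coloring and hence an element of $X$. The procedure succeeds for almost every sequence of coin flips, which contradicts (A4).
\end{proof}

\subsection{Discussions}
Attaching signs or weights to the bins does not recover the variance $k-k^2$ for any further kernels. Suppose that an unbiased real or complex feature map has one nonzero entry per point and variance at most $k-k^2$ at every pair. The variance vanishes at $x=y$, so the nonzero entry has modulus one. If $p$ is the probability that two points use the same coordinate, unbiasedness gives $p\ge k$ and the variance bound gives $p\le k$. Thus $k$ is a binning kernel.

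The results extend to every $d\ge2$. Replacing each pentagon $P$ by the prism $P\times[0,1]^{d-2}$ multiplies the kernel by triangular functions of the other coordinates. Bins for the planar kernel, combined with independent grids, give bins for the product. Conversely, bins for the product may be restricted to a plane.

Our lower bound concerns exact unbiasedness, which is the setting of~\cite{CCL}. It does not rule out binning maps with a small bias. Indeed, the kernels in Theorem~\ref{thm:main} are close to a tensor product.

\section{Summary of Contributions and Conclusion}\label{sec:conclude}
We have determined how far the correspondence between Polya's construction and random binning extends to polygons.

First, the dividing line lies between four and five sides. All mixtures of triangles and quadrilaterals admit bins (Theorem~\ref{thm:four}). For pentagons, no algorithm decides the question, and every recursively enumerable list of checkable sufficient conditions misses some binning kernel (Corollary~\ref{cor:undecidable}).

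Second, the possible thresholds along a segment of rational polygonal kernels are exactly the upper semicomputable numbers in $[0,1]$ (Theorems~\ref{thm:semi} and~\ref{thm:main}). Moreover, bins may exist without admitting a stationary sampler (Theorem~\ref{thm:sampler}).

Third, a kernel can determine the distribution of its bins, up to translation and point reflection, among all measurable shapes (Theorems~\ref{thm:sides} and~\ref{thm:unique}). This is why the lower bound holds for arbitrary partitions.

\appendix
\section{Known Results Used in Sections~\ref{sec:plane}--\ref{sec:maps}}\label{app:known}
\paragraph{(A1) Perimeter~\cite{AFP,Galerne}.}
Let $A\subset\real^2$ have finite area and let $v$ be a unit vector. As $\tau=2^{-j}\downarrow0$, the quotient $2(g_A(0)-g_A(\tau v))/\tau$ increases to the total variation of $\partial_v\one_A$. The average of this limit over $v$ is $(2/\pi)\Per(A)$. If the perimeter is finite, then $g_A$ is Lipschitz with constant $\Per(A)/2$, and $\nabla\one_A$ is the inner unit normal times length measure on the reduced boundary. On any line, that normal is perpendicular to the line at almost every point of the reduced boundary.

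\paragraph{(A2) Crossover gadget~\cite{GJS}.}
There is a finite plane graph with vertices $a,b,a',b'$, in this order on its outer face, such that a coloring of these four vertices extends to a proper $3$-coloring if and only if $a,a'$ have equal colors and $b,b'$ have equal colors.

\paragraph{(A3) Simulation~\cite{AS,DRS}.}
Let $Y\subset\{0,1\}^{\integer}$ be defined by a recursively enumerable set of forbidden words. There are a subshift of finite type $X\subset\mathcal A^{\integer^2}$ and a map $\theta:\mathcal A\to\{0,1\}$ such that the letterwise image $\theta(X)$ consists exactly of the arrays $(i,j)\mapsto y_i$ with $y\in Y$.

\paragraph{(A4) Subshifts that cannot be sampled~\cite{JS,Simpson}.}
There is a nonempty subshift of finite type on $\integer^2$ such that the binary sequences computing one of its elements form a null set. Indeed, fix two disjoint, recursively enumerable, recursively inseparable sets. By~\cite{Simpson}, there is a nonempty subshift of finite type all of whose elements compute a separating set. By~\cite{JS}, the sequences that compute a separating set have measure zero.

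\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AS} N. Aubrun and M. Sablik. Simulation of effective subshifts by two-dimensional subshifts of finite type. \emph{Acta Appl. Math.}, 126, 2013.
\bibitem{AB} G. Averkov and G. Bianchi. Confirmation of Matheron's conjecture on the covariogram of a planar convex body. \emph{J. Eur. Math. Soc.}, 11, 2009.
\bibitem{Balog} M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy, and Y. W. Teh. The Mondrian kernel. In \emph{UAI}, 2016.
\bibitem{BBD} C. Benassi, G. Bianchi, and G. D'Ercole. Covariogram of non-convex sets. \emph{Mathematika}, 56, 2010.
\bibitem{Burr} S. A. Burr. Some undecidable problems involving the edge-coloring and vertex-coloring of graphs. \emph{Discrete Math.}, 50, 1984.
\bibitem{Charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
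\bibitem{CGHU} J.-R. Chazottes, J.-M. Gambaudo, M. Hochman, and E. Ugalde. On the finite-dimensional marginals of shift-invariant measures. \emph{Ergodic Theory Dynam. Systems}, 32, 2012.
\bibitem{CCL} J. Chen, D. Cheng, and Y. Liu. On Bochner's and Polya's characterizations of positive-definite kernels and the respective random feature maps. arXiv:1610.08861, 2016.
\bibitem{CKM} F. Chierichetti, R. Kumar, and M. Mahdian. The complexity of LSH feasibility. \emph{Theoret. Comput. Sci.}, 530, 2014.
\bibitem{DRS} B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. \emph{J. Comput. System Sci.}, 78, 2012.
\bibitem{Emery} X. Emery. On the existence of mosaic and indicator random fields with spherical, circular, and triangular variograms. \emph{Math. Geosci.}, 42, 2010.
\bibitem{Galerne} B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. \emph{Image Anal. Stereol.}, 30, 2011.
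\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.
\bibitem{GMW} O. Goldreich, S. Micali, and A. Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. \emph{J. ACM}, 38, 1991.
\bibitem{HM} M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.}, 171, 2010.
\bibitem{JS} C. G. Jockusch and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. \emph{Trans. Amer. Math. Soc.}, 173, 1972.
\bibitem{OT} E. O'Reilly and N. Tran. Stochastic geometry to generalize the Mondrian process. arXiv:2002.00797, 2020.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{SSP} D. Schwab, M. Schlather, and J. Potthoff. A general class of mosaic random fields. arXiv:1709.01441, 2017.
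\bibitem{Simpson} S. G. Simpson. Medvedev degrees of two-dimensional subshifts of finite type. \emph{Ergodic Theory Dynam. Systems}, 34, 2014.
\bibitem{Convex} Undecidability of tiling by convex prototiles. arXiv:2612.06357, 2026.
\bibitem{WN} Z. Wang and M. Navascu\'es. Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. arXiv:1703.05640, 2017.
\end{thebibliography}

\end{document}
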